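# Beyond directional convergence: non-oscillating asymptotics for stochastic gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ji and Telgarsky proved that gradient flow on a homogeneous network converges in direction once the risk is small. This describes the weights up to an error $o(\|W\|)$. We reduce that error to one that vanishes polynomially fast, and we do so for stochastic gradient descent. For any semialgebraic network, which may have ReLUs, max-pooling, biases and skip connections, one iterate with small enough risk implies $W_k=c(t_k)+O(t_k^{-\delta})$. Here $t_k$ is the cumulative step size, and $c$ is a curve along which every function definable from polynomials and the exponential is eventually monotone. Consequently every weight and every test logit has a limit, possibly infinite. The dual variables converge, and so does the direction of every neuron that does not vanish polynomially fast. Averaged updates align with the weights, without any smoothness assumption. The proof shows that approximate subgradient curves stay close to curves in a Hardy field.

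## 1 Introduction

A classifier trained with the logistic loss keeps moving after it fits the data, because its weights diverge. Ji and Telgarsky (2020) showed that the leading term of this motion settles: for gradient flow on a definable homogeneous network, $W_t/\|W_t\|$ converges. They asked for extensions to stochastic gradient descent (SGD) and to networks that are not homogeneous.

Even with those extensions, the leading term leaves much undecided. The weight of an example in the gradient depends on differences of *unnormalized* margins. A neuron that grows more slowly than the whole network is invisible in the limit direction. So is the prediction at an input on the limiting decision boundary. Directional convergence allows all of these to oscillate forever.

This paper rules that out, through two results.

1. **Non-oscillating asymptotics:** the unnormalized SGD iterates approach a single non-oscillating curve at a polynomial rate.
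2. **Alignment:** averaged updates point in the limiting direction of the weights, for nonsmooth networks too.

### 1.1 First result: non-oscillating asymptotics

We allow any semialgebraic network, the gradients computed by backpropagation, and constant step sizes. Sampling may be independent, cyclic, reshuffled or full-batch. Once the risk falls below a threshold, Theorem 3.1 gives the following.

> *Up to a polynomially small additive error, the iterates lie on a curve whose coordinates belong to a Hardy field.*

Directional convergence is one consequence (Corollary 3.3). For homogeneous networks and small steps, the initial condition of Ji and Telgarsky is enough (Proposition 3.2). The error term cannot be dropped, because the iterates themselves can oscillate (Example 3.4).

One hypothesis is narrower than theirs: we need semialgebraic networks, whereas they allow any o-minimal structure containing the exponential. All the layer types they list are semialgebraic.

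### 1.2 Second result: alignment

The alignment theorem of Ji and Telgarsky needs locally Lipschitz gradients, which excludes the ReLU. For nonsmooth networks, a single update need not align with the weights. Theorem 4.1 shows that a short average does.

> *The average update over a vanishing fraction of the training time converges in direction to the limit of $W_k/\|W_k\|$.*

For $C^1$ networks the full gradient aligns without averaging.

### 1.3 Further related work

**Implicit bias.** For linear predictors, Soudry et al. (2018) describe gradient descent beyond its leading term, and Nacson et al. (2019) treat SGD. For homogeneous networks, Lyu and Li (2020) show that limit directions are stationary for the margin. Schechtman and Schreuder (2025) extend this to nonsmooth SGD, on the event that the normalized margin stays positive. Cai et al. (2025) prove directional convergence for nearly homogeneous networks, including gradient descent under further regularity conditions. These results on nonlinear networks describe the normalized weights.

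**Gradient trajectories.** Non-oscillation of exact gradient trajectories is the finiteness conjecture discussed by Kurdyka (1998) and Kurdyka, Mostowski and Parusiński (2000). Two recent preprints address it for analytic and for definable potentials (arXiv:2612.21513 and arXiv:2612.33902). Do, Jentzen and Kuckuck (2026) prove finite spherical length at infinity. We use none of these recent results: our statement must tolerate discretization and sampling errors, under which exact non-oscillation is false.

**Borrowed ideas.** Bounding length by a curve of smallest gradients goes back to Kurdyka (1998) and D'Acunto and Kurdyka (2021). That bounded definable families move with integrable speed underlies Daniilidis and Drusvyatskiy (2017). Following subgradient iterates through nested neighborhoods of strata is due to Lai and Song (2025) and Chzhen and Schechtman (2026). We rely on deep results of Aschenbrenner, van den Dries and van der Hoeven (ADH), and Lemma A.2 adapts their gluing of pseudo-Cauchy sequences (ADH, 2023).

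## 2 Preliminaries and assumptions

**Definable functions.** *Definable* means definable with parameters in the real exponential field $\mathbb R_{\exp}$, which is o-minimal (Wilkie, 1996). We freely use monotonicity, $C^1$ cell decomposition, definable choice and uniform finiteness.

**Hardy fields.** A Hardy field is a field of germs at $+\infty$ of real functions that is closed under differentiation. Its elements are eventually monotone and of constant sign. A *Hardy curve* is a curve $c$ whose coordinates lie in one Hardy field that contains $t$ and is closed under definable functions. Every definable function of $t,c(t),c'(t),\dots$ is then eventually monotone.

**The network.** The margins are $p_i(W)=y_i\Phi(x_i;W)$, for $W\in\mathbb R^d$ and $i\le n$.

**Assumption 2.1.** Each $p_i$ is locally Lipschitz and semialgebraic, and comes with a semialgebraic *conservative field* $\mathcal G_i$. This is a locally bounded set-valued map with closed graph and nonempty convex values such that, along every absolutely continuous curve,
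$$\tfrac{d}{ds}p_i(W(s))=\langle g,W'(s)\rangle\quad\text{for a.e. }s\text{ and all }g\in\mathcal G_i(W(s)).$$

The Clarke subdifferential is such a field, and the outputs of backpropagation lie in one (Bolte and Pauwels, 2021).

The loss $\ell(z)$ is $e^{-z}$ or $\ln(1+e^{-z})$. Put
$$\mathcal L=\sum_i\ell(p_i),\qquad q_i=-\ell'(p_i),\qquad \mathcal V=\sum_iq_i\mathcal G_i .$$
Then $-\mathcal V$ is a definable conservative field for $\mathcal L$. Both $\ln q_i$ and $\ln\ell(p_i)$ are 1-Lipschitz functions of $p_i$, and $\ell(p_i)/2\le q_i\le\ell(p_i)$ when $p_i\ge0$.

**The algorithm.** Given weights $\eta_{k,i}\ge0$, the iterates and the cumulative step size are
$$W_{k+1}=W_k+\sum_i\eta_{k,i}\,q_i(W_k)\,g_{k,i},\quad g_{k,i}\in\mathcal G_i(W_k),\qquad t_k=\frac1n\sum_{j<k}\sum_i\eta_{j,i}.$$

**Assumption 2.2.** We have $t_k\to\infty$. There is $B\ge2$ such that $\eta_{k,i}\le B$ and, for all $i$ and $k<k'$,
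$$\Big|\sum_{k\le j<k'}\eta_{j,i}-(t_{k'}-t_k)\Big|\le B\sqrt{1+t_{k'}-t_k}\,\ln(2+t_{k'}).$$

This holds for full-batch descent with bounded nonsummable steps, and for cyclic or reshuffled SGD with a constant step. For independent uniform minibatches and a constant step, it holds almost surely for some $B$, by Hoeffding's inequality and a union bound. Everything below is deterministic.

## 3 Non-oscillating asymptotics

Let $R_k=B+\|W_k\|+\ln(2+t_k)$.

**Theorem 3.1.** Under Assumption 2.1 there are $N,\delta>0$, depending only on $\ell$ and $(p_i,\mathcal G_i)_{i\le n}$, with the following property. Suppose Assumption 2.2 holds and
$$\mathcal L(W_{k_0})\le R_{k_0}^{-N}\quad\text{for some }k_0. \tag{1}$$
Then $\mathcal L(W_k)=t_k^{-1+o(1)}$, $\|W_k\|\to\infty$ and $\|W_k\|=t_k^{o(1)}$. Moreover there is a Hardy curve $c$ with
$$W_k=c(t_k)+O(t_k^{-\delta}).$$

The curve depends on the run. For homogeneous networks, (1) follows from the hypothesis of Schechtman and Schreuder and, for small steps, from that of Ji and Telgarsky.

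**Proposition 3.2.** Let Assumptions 2.1 and 2.2 hold. Let each $p_i$ be positively $L$-homogeneous, with $\langle g,W\rangle=Lp_i(W)$ for $g\in\mathcal G_i(W)$, as holds for Clarke subgradients. Then (1) holds in either of these cases:

1. $\liminf_k\min_ip_i(W_k/\|W_k\|)>0$.
2. $\mathcal L(W_0)<\ell(0)$, and all the $\eta_{k,i}$ are multiplied by a sufficiently small constant, depending only on $B$, $W_0$, the loss and the network.

**Corollary 3.3.** In the setting of Theorem 3.1, let $U$ be a continuous semialgebraic map on $\mathbb R^d$.

1. Each coordinate of $U(W_k)$ converges in $[-\infty,\infty]$.
2. Either $U(W_k)=O(t_k^{-\delta'})$ for some $\delta'>0$, or $U(W_k)/\|U(W_k)\|$ converges. In particular, $\bar W=\lim_k W_k/\|W_k\|$ exists.
3. The dual variables $q_i(W_k)/\sum_jq_j(W_k)$ converge.

*Proof.* The modulus of continuity of $U$ on balls is semialgebraic. So there is $M$ such that, for small $r$, the bounds $\|W\|\le1/r$ and $\|W-W'\|\le r^M$ imply $\|U(W)-U(W')\|\le r$. Hence $U(W_k)=U(c(t_k))+O(t_k^{-\delta'})$ for some $\delta'>0$. The coordinates of $U(c)$ and of its normalization have limits, and so does $t^{\delta'}\|U(c)\|$. This gives parts 1 and 2. Taking $U=p_i$ gives $q_i(W_k)\sim q_i(c(t_k))$, and part 3 follows. ∎

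For a ReLU network, part 1 applies to the logit at every input. Part 2 applies to each neuron, to each layer, and to the residual $W-\langle W,\bar W\rangle\bar W$.

**Example 3.4.** Take one margin $p(w_1,w_2)=w_1-|w_2|$, the exponential loss and unit steps. Start at $(w_1,0)$ with $w_1$ large. Use $g=(1,-1)$ if $w_2\ge0$, and $g=(1,1)$ otherwise. Since $w_1\to\infty$, the step lengths are not summable. So $w_2$ moves in both directions infinitely often, by $k^{-1+o(1)}$ each time. No Hardy curve therefore approximates the iterates with an exponent $\delta>1$. Also, every update makes an angle of $45^\circ$ with $\bar W=(1,0)$.

### 3.1 A proof sketch of Theorem 3.1

The proof passes through approximate trajectories. A *pseudo-flow* with exponent $\gamma\in(0,1)$ is a locally absolutely continuous pair $(X(t),E(t))\in\mathbb R^d\times\mathbb R$ such that, for a.e. large $t$,
$$\dot E=-\|\dot X\|^2,\qquad \|X\|+t\|\dot X\|\le t^{\gamma/2},$$
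and there are a point $X^*$ and a vector $v^*\in\mathcal V(X^*)$ with
$$\|X-X^*\|+t\|\dot X-v^*\|+t|E-\mathcal L(X^*)|\le t^{-10\gamma}.$$

Theorem 3.1, with $\delta=\gamma$, is the combination of the next two statements.

**Lemma 3.5.** There are $N$ and $\gamma$, depending only on the loss and the network, such that Assumption 2.2 and (1) imply the following. The estimates on $\mathcal L(W_k)$ and $\|W_k\|$ in Theorem 3.1 hold, and some pseudo-flow with exponent $\gamma$ satisfies $W_k=X(t_k)+O(t_k^{-\gamma})$.

**Theorem 3.6.** For every pseudo-flow with exponent $\gamma$ there is a Hardy curve $c$ with $X-c=O(t^{-\gamma})$.

For Lemma 3.5, we average the updates over windows adapted to the nonsmooth strata of the network (Appendix C). Theorem 3.6 takes three steps.

1. Every continuous curve has a best approximation $c$ in a suitable Hardy field $H$ (Lemma A.2).
2. Translating by $c$ and rescaling by $\sigma\in H$ preserve the gradient structure. As a result, $(X-c)/\sigma$ has finite length whenever it is bounded and $\sigma$ is above the error level (Lemma B.1).
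3. The remaining possibility is that $\ln\|X-c\|$ falls into a gap of $H$. We then compare it with a solution of a scalar differential equation. Such solutions belong to $H$, which gives a contradiction (Sections B.3 and B.4).

## 4 Alignment between the updates and the weights

**Theorem 4.1.** In the setting of Theorem 3.1, fix $\kappa\in(0,\delta)$. Then
$$\frac{W_{k'}-W_k}{\|W_{k'}-W_k\|}\to\bar W\qquad\text{as }k\to\infty,$$
uniformly over $k'$ with $t_{k'}-t_k\ge t_k^{1-\kappa}$. If the $p_i$ are $C^1$ and $\mathcal G_i=\{\nabla p_i\}$, then also $-\nabla\mathcal L(W_k)/\|\nabla\mathcal L(W_k)\|\to\bar W$.

*Proof.* The direction $c'/\|c'\|$ has a limit. Since $\|c\|\to\infty$, integration shows that this limit is $\bar W$. The germ $\|c'\|$ is not integrable, so it eventually exceeds $t^{-1-\epsilon}$ for each $\epsilon>0$. Thus $\int_{t_k}^{t_{k'}}\|c'\|$ dominates $t_k^{-\delta}$, which proves the first claim.

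In the smooth case, each $\nabla p_i$ is continuous and semialgebraic. As in Corollary 3.3, $\nabla\mathcal L$ equals $\nabla\mathcal L(c(t))+O(t^{-1-\delta'})$ at points within $O(t^{-\delta})$ of $c(t)$, for some $\delta'\in(0,\delta)$. The pseudo-flow therefore satisfies $\dot X=-\nabla\mathcal L(c)+O(t^{-1-\delta'})$.

It follows that each coordinate of $c'+\nabla\mathcal L(c)$ has integral $O(t^{-\delta'})$ over $[t,2t]$. Being eventually monotone and of constant sign, it is $O(t^{-1-\delta'})$. So $-\nabla\mathcal L(W_k)=c'(t_k)+o(\|c'(t_k)\|)$. ∎

Example 3.4 shows that averaging is necessary in the nonsmooth case.

## 5 Concluding remarks and open problems

In the late phase of training, all oscillation of SGD is confined to a polynomially small scale. The constants $N$ and $\delta$ come from semialgebraic inequalities and are not explicit, so bounds in terms of depth and width would be useful. We also do not know whether $c$ can be chosen to be an exact gradient flow trajectory. Networks with sigmoid or softmax layers are another natural target: Theorem 3.6 uses only definability, but Lemma 3.5 needs polynomial estimates.

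## A Results on Hardy fields

### A.1 Quoted results

Call a Hardy field *closed* if it contains $\mathbb R$ and is H-closed in the sense of ADH (2024). Such a field is real closed, and is closed under $\exp$, $\ln$ and integration. Call a field *short* if it has no strictly monotone sequence indexed by $\omega_1$. We abbreviate "differentially algebraic" to "d-algebraic".

**(F1)** Every Hardy field has a closed d-algebraic extension (ADH, 2024, Theorem 11.19). A d-algebraic Hardy field extension of a short Hardy field is short (Aschenbrenner and van den Dries, 2025, Theorem A).

**(F2)** A closed Hardy field has no proper d-algebraic H-field extension with constant field $\mathbb R$ (ADH, 2017, Theorem 16.0.3). This covers extensions inside a Hardy field or inside the surreal numbers.

**(F3)** Let $H$ be closed, $c_m\in H$ and $d_m=c_{m+1}-c_m\ne0$, with $d_{m+1}=o(d_m)$. Suppose no $c\in H$ satisfies $c-c_m=O(d_m)$ for all $m$. Then for every nonzero differential polynomial $P$ over $H$, some $P(c_m+d_mY)$ has Newton degree zero (ADH, 2017, Section 11.4 and Theorem 14.0.2). Explicitly, take any sufficiently small nonintegrable $\phi>0$ in $H$, and write it as a polynomial in the $(\phi^{-1}\partial_t)^jY$. Then its constant term is nonzero, and all other coefficients are $o$ of that term.

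**(F4)** The surreal numbers form an elementary extension of $\mathbb R_{\exp}$ (van den Dries and Ehrlich, 2001). They carry an H-field derivation with constant field $\mathbb R$ and $(e^x)'=x'e^x$ (Berarducci and Mantova, 2018). Every Hardy field containing $\mathbb R$ embeds in them over $\mathbb R$ as an ordered differential field (ADH, 2019).

**(F5)** The theory of $\mathbb R_{\exp}$ is model complete. In any model, an element definable from a tuple $a$ is a coordinate of a nonsingular zero $w$ of a square system of polynomials in $a,e^a,w,e^w$ (Wilkie, 1996; Jones and Wilkie, 2008).

**(F6)** A real closed ordered exponential field is a model of that theory if its exponential restricted to $[0,1]$ satisfies the theory of the real restricted exponential, and $e^x>x^j$ for all $j\ge1$ and $x>j^2$ (Ressayre, 1993).

**Lemma A.1.** A closed Hardy field $H$ is closed under definable functions. It is an elementary extension of $\mathbb R_{\exp}$, and a formula holds at $h\in H^m$ exactly when it holds at $h(t)$ for all large $t$.

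*Proof.* Embed $H$ in the surreal numbers. By (F2) its image is closed under the surreal exponential. Let $w$ be a nonsingular zero as in (F5), over $H$. Differentiating the system shows that $H(w,e^w)$ is a differential field. It has finite transcendence degree over $H$, so $w$ lies in $H$ by (F2). The image is thus definably closed, and hence an elementary substructure.

The transported exponential agrees with the pointwise one on each bounded germ $h$, because both values solve $y'=h'y$ and have the same limit. By (F6), $H$ with its pointwise exponential is a model of the theory. By model completeness every formula is equivalent to an existential one, and an existential formula true in $H$ is eventually true pointwise. ∎

### A.2 Best approximations

**Lemma A.2.** For every continuous curve $X$ there are a closed Hardy field $H$ and $c\in H^d$ such that, for all $\tilde c\in H^d$ and all positive $\sigma\in H$,
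$$X-\tilde c=O(\sigma)\quad\Longrightarrow\quad X-c=O(\sigma).$$

*Proof.* Call a coordinate $w$ of $X$ *anchored* in $H$ if it equals some $c\in H$ at arbitrarily late times. Such a $c$ is a best approximation to $w$. Indeed, $w-\tilde c=O(\sigma)$ gives $|c-\tilde c|\le C\sigma$ at arbitrarily late times, and hence eventually.

By (F1), choose a short closed $H$ with as many anchored coordinates as possible. Suppose some coordinate $w$ has no best approximation. We will anchor it in a short closed extension, which is a contradiction.

For each $c\in H$ there is now $\tilde c\ne c$ in $H$ with $w-c\sim\tilde c-c$. By shortness there are $c_m\in H$ such that $w-c_{m+1}=o(w-c_m)$ and, for every $c\in H$, $w-c_m=o(w-c)$ for large $m$. Replacing $c_m$ by $2c_{m+1}-c_m$ where needed, we arrange $(-1)^m(w-c_m)>0$ eventually. This sequence satisfies the hypotheses of (F3).

By shortness again, choose $\rho_0\ge\rho_1\ge\cdots$ coinitial among the germs of $H$ that tend to $+\infty$. Put $\partial_l=(\rho_l')^{-1}\partial_t$. This operator sends bounded germs of $H$ to germs tending to zero, and $\partial_l\rho_m$ is bounded for $m\ge l$.

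Fix a smooth $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For times $T_m\to\infty$ with $\rho_m(T_{m+1})>\rho_m(T_m)+1$, define
$$y=c_m+\chi\big(\rho_m-\rho_m(T_m)\big)\,d_m\quad\text{on }[T_m,T_{m+1}].$$
Take $T_m$ so large that the germs involved are $C^m$ from before $T_m$, that $(-1)^m(w-c_m)(T_m)>0$, and that on this interval
$$\big|\partial_l^{\,j}\big((y-c_i)/d_i\big)\big|\le2\qquad(i,j,l<m).$$
The last requirement can be met. When $j=0$, the expression contains the term $(c_m-c_i)/d_i$, which tends to $1$. Every other term is a derivative of $\chi$ (or a constant) times a germ that tends to zero and does not depend on $T_m$.

Now apply (F3) with $\phi=\rho_l'$ and $l$ large. For every nonzero differential polynomial $P$, the germ $P(y)$ is asymptotic to a nonzero element of $H$. So $y$ generates a Hardy field $H'$ over $H$ with the same orders of growth as $H$.

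The field $H'$ is short. Suppose $(f_\alpha)_{\alpha<\omega_1}$ were strictly monotone. The order of growth of $f_\beta-f_\alpha$ stabilizes as $\beta$ increases, and the resulting order stabilizes as $\alpha$ increases. Dividing by a germ of that order and taking limits gives a strictly monotone $\omega_1$-sequence of reals, which is impossible.

Finally, $w-y$ has alternating signs at the times $T_m$. So $w$ is anchored in the short closed extension of $H'$ given by (F1). ∎

### A.3 Cuts and strips

Let $H$ be closed and $0<\gamma<1$. Consider a partition $H=\Sigma^-\cup\Sigma^+$ with $\Sigma^-<\Sigma^+$. Assume that both parts are invariant under adding real constants, and that $\pm\gamma\ln t\in\Sigma^\pm$. A *strip* is a set
$$\{(t,u):t>t_0,\ h^-(t)<u<h^+(t)\},\qquad h^\pm\in\Sigma^\pm.$$
We take all strips inside $|u|\le\gamma\ln t$. Germs $h$ lying in a strip then satisfy $|h'|<1/t$, by l'Hôpital's rule.

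Let $K$ consist of the functions $g(h(t),u)$, with $g$ definable and $h\in H^m$, identified when they agree on a strip. By o-minimality, a definable subset of $H$ contains or misses an interval around the cut. Hence $K$ is an elementary extension of $H$, and we have a *transfer principle*: a formula holds in $K$ exactly when it holds pointwise on some strip.

By cell decomposition, each element of $K$ is $C^1$ on a strip, and $K$ is closed under $\partial_t$ and $\partial_u$. For $V\in K$, write $V(h)$ for the germ $V(t,h(t))$.

Let $b\in K$ be *bounded*, meaning bounded by a real constant. Its oscillation is arbitrarily small on narrow strips. Since strips have unbounded height, $|\partial_ub|$ is smaller than every positive real. Also $|\partial_tb|\le2/t$, because $(\partial_tb)(h)=b(h)'-(\partial_ub)(h)h'$ and integrable germs are $o(1/t)$.

We treat two situations together:

- the field $\mathbb K=H$ with $D=\partial_t$, where half-lines play the role of strips;
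- the field $\mathbb K=K$ with $D=\partial_t+V\partial_u$, for some $V\in K$.

Let $I_D$ be the set of $a\in\mathbb K$ such that $|a|\le\|Db\|$ for some tuple $b$ of bounded elements. For $\mathbb K=H$, these are the integrable germs.

**Lemma A.3.**

1. For $a\in I_D$ there is a strip in which $\int|a|\,dt\le1$ along every integral curve of $D$.
2. A $\mathbb K$-definable function with values in $I_D$ is bounded by one element of $I_D$.

*Proof.* For part 1, each $Db_i$ has constant sign on a strip, and each $b_i$ has small oscillation. For part 2, $I_D$ is a convex subgroup, and it is bounded in $\mathbb K$ by the derivative bounds above. So the absolute value of the function has a supremum in $\mathbb K$. Some value is at least half the supremum, so the supremum is in $I_D$. ∎

**Lemma A.4.** Let $\varphi'=V(t,\varphi)$ on a half-line, inside a strip where $V\in K$ is $C^1$. Then $\varphi\in H$.

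*Proof.* Suppose $\varphi$ meets some $h\in H$ at arbitrarily late times. Then $V(h)-h'$ cannot have a nonzero sign, so $\varphi=h$ by uniqueness.

Otherwise $\varphi$ is eventually on one side of each $h\in H$. The germs $g(h,\varphi)$ then form a Hardy field, which is an elementary extension of $H$. Apply (F5) to $\varphi'$, which is definable from $H$ and $\varphi$. As in Lemma A.1, $H(\varphi,e^\varphi,w,e^w)$ is a differential field of finite transcendence degree over $H$. Now use (F2). ∎

**Lemma A.5.** Each $V\in K$ has exactly one of two types.

- $V$ *sinks*: $V(h)<h'$ for all $h\in\Sigma^+$ near the cut, and $V(h)\le h'$ for some $h\in\Sigma^-$ arbitrarily near the cut.
- $V$ *rises*: $V(h)>h'$ for all $h\in\Sigma^-$ near the cut, and $V(h)\ge h'$ for some $h\in\Sigma^+$ arbitrarily near the cut.

*Proof.* Two cases must be excluded. First suppose that, near the cut, $V(h)>h'$ throughout $\Sigma^-$ and $V(h)<h'$ throughout $\Sigma^+$. Then a narrow strip traps a solution. By Lemma A.4 that solution is in $H$, contradicting the strict inequalities.

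Second, suppose there are $h^\pm\in\Sigma^\pm$ arbitrarily near the cut with $V(h^-)\le(h^-)'$ and $V(h^+)\ge(h^+)'$. Each such closed strip is backward invariant from some time on. Fix one of them, with initial time $t_0$. Given finitely many others, solve backward from a common point at time $T$ and let $T\to\infty$. This gives a solution that stays in each strip from its initial time on. The corresponding sets of values at $t_0$ are compact, so one solution stays in all these strips. It belongs to $H$ but to neither side of the cut, a contradiction. ∎

A field below a sinking field sinks, and a field above a rising field rises. The field $-1/t$ sinks and $1/t$ rises. Put
$$V^\sharp=\max_{|s|\le1}V(t,u+s),\qquad V^\flat=\min_{|s|\le1}V(t,u+s).$$
By monotonicity these are translates of $V$ in $u$, so they have the same type as $V$.

**Lemma A.6.** Let $V^-$ sink and $V^+$ rise. Put $\Gamma=V^+-V^-$ and $D=\partial_t+V^-\partial_u$. Then $\Gamma$ exceeds every element of $I_D$. Moreover, $\Gamma^\flat(h)$ is nonintegrable for some $h\in\Sigma^-$ arbitrarily near the cut.

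*Proof.* Let $h\in\Sigma^+$ be near the cut, let $a>0$ be an integrable germ, and put $\tilde h=h+\int_t^\infty a$. Then $V^-(h)\le(V^-)^\sharp(\tilde h)<h'-a$. So $q=h'-V^-(h)$ exceeds every integrable germ. For a bounded tuple $b$ it follows that
$$\|Db\|(h)\le\|b(h)'\|+q/2\le q.$$
Also $q\le\Gamma(h)$ for some $h$ arbitrarily near the cut. This proves the first claim.

Symmetrically, $(V^+)^\flat(h)-h'$ exceeds every integrable germ for $h\in\Sigma^-$ near the cut. Choosing $h$ with $(V^-)^\sharp(h)\le h'$ proves the second. ∎

## B Proof of Theorem 3.6

### B.1 Approximate gradient identities

Put $Z=t^\gamma$ and $a_0=1/(tZ)$, an integrable germ. Let $\Lambda_t$ be the compact set of triples $P=(X,v,E)$ with $\|X\|\le Z$ and $t\|v\|\le Z$ for which some $X^*$ and $v^*\in\mathcal V(X^*)$ make
$$z=Z^{10}\big(X-X^*,\ t(v-v^*),\ t(E-\mathcal L(X^*))\big)$$
a vector of norm at most $1$. This family is definable, and we choose $z$ definably. The pseudo-flow satisfies $(X,\dot X,E)\in\Lambda_t$ for a.e. large $t$.

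Along any curve on which $(t,P,z)$ is $C^1$, the chain rule gives $d\mathcal L(X^*)=-\langle v^*,dX^*\rangle$. Substituting the definition of $z$ yields
$$|dE+\langle v,dX\rangle|\le CZ^{-9}t^{-1}\big(\|dz\|+\|dX\|+|dt|/t\big). \tag{2}$$

Let $H$ be closed and $c\in H^d$, with $c=O(t^{\gamma/2})$. Then $\|c'\|\le Z/t$ eventually. Put $f=E+\langle c',X-c\rangle$.

**Ball coordinates.** Given $\tau$ and $V$ with $|\tau|\le\ln Z$ and $|V|\le1/t$, put
$$\xi=e^{-\tau}(X-c),\qquad w=e^{-\tau}(v-c')-V\xi,\qquad F=e^{-2\tau}f+\tfrac V2\|\xi\|^2.$$
At fixed $(t,\tau,V)$ we have $dF+\langle w,d\xi\rangle=e^{-2\tau}(dE+\langle v,dX\rangle)$. So (2) gives
$$|dF+\langle w,d\xi\rangle|\le o(a_0)\,(\|dz\|+\|d\xi\|). \tag{3}$$

**Polar coordinates.** Write $X-c=e^u\theta$ with $\|\theta\|=1$, and $e^{-u}(v-c')=\mu\theta+\omega$ with $\omega\perp\theta$. Along the pseudo-flow, $\mu=\dot u$ and $\omega=\dot\theta$. At fixed $t$ and for $|u|\le\ln Z$, (2) gives
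$$|e^{-2u}df+\mu\,du+\langle\omega,d\theta\rangle|\le o(a_0)\,(\|dz\|+|du|+\|d\theta\|). \tag{4}$$

**Two derivatives.** Let $y$ denote the base variable, $t$ or $(t,u)$. For a function $g(y,X,E)$, let $\dot g$ be its derivative along the vector $(D,v,-\|v\|^2)$. This is a function of $(y,P)$. It is the true time derivative along the pseudo-flow whenever $y$ moves with velocity $D$.

A *$\mathbb K$-point* is a point $P$ of $\Lambda$ with coordinates in $\mathbb K$. At such a point the value of $g$ is an element of $\mathbb K$, and $Dg$ denotes the derivative of that element.

The difference $\dot g-Dg$ is the derivative of $g$, at fixed $y$, in the direction
$$(\delta X,\delta E)=(v-DX,\ -\|v\|^2-DE).$$
Suppose the $\partial_u$ coefficient of $D$ is at most $2Z^2/t$ in size. Since $z$ and $X/Z$ are bounded, $\|Dz\|+\|DX\|=O(Z^3/t)$. Then (2) gives
$$Z^2|\delta E+\langle v,\delta X\rangle|=Z^2|DE+\langle v,DX\rangle|\le a_0^2.$$

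A *frame* is one of two choices:

- $\mathbb K=H$, $\tau=h$ and $V=h'$, with $|h|\le\ln Z$;
- $\mathbb K=K$, $\tau=u$ and $V\in K$, with $|V|\le1/t$ and $D=\partial_t+V\partial_u$.

In both cases $D\tau=V$, so $\dot\xi=w$ and $\delta\xi=w-D\xi$. Hence at every $\mathbb K$-point
$$\dot F-DF\le\langle w,D\xi\rangle-\|w\|^2+a_0^2. \tag{5}$$

Similarly, take a $K$-point with $\|X-c\|=e^u$, and use $D=\partial_t+\mu\partial_u$. Then $\delta X=e^u(\omega-D\theta)$, and so
$$e^{-2u}(\dot f-Df)\le\langle\omega,D\theta\rangle-\|\omega\|^2+a_0^2. \tag{6}$$

### B.2 A length bound at every scale

**Lemma B.1.** There is $C_0$, depending only on the family $\Lambda$, such that every frame has a strip with the following property. Suppose that on a time interval $J$, the base point $y(t)$ follows $D$ inside the strip and the pseudo-flow satisfies $\|\xi\|\le1$. Then $\int_J\|\dot\xi\|\,dt\le C_0$.

*Proof.* We consider only points with $\|\xi\|\le1$.

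*A bounded function of the level.* For each attained level $s$ of $F$, choose a point of that level that minimizes $\|w\|$. Make this choice in one definable family, with parameters $(t,c,c',\tau,V)$. Apart from a uniformly bounded number of levels, the chosen point is $C^1$ in $s$ and the coordinates of $(\xi,z)$ are monotone. Define
$$\Psi(s)=\int_{-\infty}^s\|(\xi,z)'\|_1,$$
integrating over the attained levels. This is a finite sum of increments, so it is definable. It satisfies $0\le\Psi\le C_1$, with $C_1$ independent of the frame.

Put $m=1/\Psi'$. By (3) and the minimality of $\|w\|$, every point at a nonexceptional level satisfies $0<m\le\|w\|+a_0$.

Let $\psi=\Psi(F)$. At a $\mathbb K$-point with nonexceptional level, (5) gives
$$\frac{m\dot\psi+\|w\|^2-a_0^2}{m+\|w\|}\le\max\{|D\psi|,\|D\xi\|\}\in I_D.$$
The left side is a definable function of the point. By Lemma A.3, a single $a\in I_D$ with $a\ge a_0$ satisfies
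$$\dot\psi\le a+\frac{a\|w\|+a^2-\|w\|^2}{m}$$
at all such points.

*Truncating the slope.* Define $G(s)=\int_{-\infty}^s1/\max\{m,a\}$, again over the attained levels. It is definable, since $\{m<a\}$ is a finite union of intervals. Also $0\le G\le C_1$.

Let $\kappa=m/\max\{m,a\}\le1$. Then $\dot G-\kappa\dot\psi=DG-\kappa D\psi\in I_D$. We also have
$$\frac{a\|w\|+a^2-\|w\|^2}{\max\{m,a\}}\le2a-\|w\|.$$
To see this, replace the denominator by $a$ if the numerator is positive, and by $\|w\|+a$ otherwise. So $\dot G+\|w\|$ is bounded above by an element of $I_D$.

*The exceptional levels.* Let $S_1,\dots,S_r\in\mathbb K$ be levels between which all these functions are jointly $C^1$. At a.e. time with $F=S_j$, we have $\dot F=DS_j$, and the time derivative of $G$ is $D(G(S_j))\in I_D$. At a $\mathbb K$-point with $F=S_j$ and $\dot F=DS_j$, (5) gives $\|w\|\le\|D\xi\|+a_0\in I_D$.

*Integration.* By Lemma A.3 and transfer, one $a_1\in I_D$ satisfies
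$$\tfrac{d}{dt}G\le-\|\dot\xi\|+a_1\quad\text{a.e. on }J.$$
It remains to check absolute continuity. The function $G$ is $1/a$-Lipschitz in $s$. Its derivative along $D$ at fixed $s$ is $D(G(s))-G'(s)Ds$. This is bounded by one element of $\mathbb K$ between consecutive levels $S_j$, because there $s=S_j+b(S_{j+1}-S_j)$ with $b$ bounded. So $G$ is locally Lipschitz in $(t,s)$ along $y(t)$. Integrating, with Lemma A.3, gives the claim for $C_0=C_1+1$. ∎

### B.3 Reduction to a cut

Take $H$ and $c$ from Lemma A.2. Since $X=O(t^{\gamma/2})$, both $X-c$ and $c$ are $O(t^{\gamma/2})$. If $X-c=O(1/Z)$, we are done by Lemma A.1.

Otherwise we can arrange that, for all positive $\sigma\in H$,
$$X-c=O(\sigma)\quad\Longrightarrow\quad X-c=o(\sigma). \tag{7}$$
Indeed, suppose (7) fails for some $\sigma$. Then $1/Z=o(\sigma)$ and $\sigma=O(t^{\gamma/2})$. Lemma B.1 with $\tau=\ln(C\sigma)$ shows that $(X-c)/\sigma$ has a limit $\xi_\infty\ne0$. Put $\tilde c=c+\sigma\xi_\infty$, so that $X-\tilde c=o(\sigma)$. If $X-\tilde c=O(\sigma_1)$, then $X-c=O(\sigma_1)$ by Lemma A.2, and so $\sigma=O(\sigma_1)$. Hence $\tilde c$ satisfies (7), and we rename it $c$.

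Assume for contradiction that still $X-c\ne O(1/Z)$. Put $u(t)=\ln\|X-c\|\in[-\infty,\infty)$ and
$$\Sigma^+=\{h\in H:u\le h\text{ eventually}\},\qquad\Sigma^-=H\setminus\Sigma^+.$$
By (7), this is a cut as in Section A.3.

Fix $\epsilon=1/(30(C_0+1))$ and write $\Omega=\|\omega\|+a_0$. A *point over* $(t,u)$ is a point of $\Lambda_t$ with $\|X-c\|=e^u$. The next lemma finds a gap in the possible radial velocities.

**Lemma B.2.** There are a sinking $V^-$ and a rising $V^+$, both in $[-1/t,1/t]$, such that every point over some strip satisfies
$$\mu\le V^-+\epsilon\Omega\qquad\text{or}\qquad\mu\ge V^+-\epsilon\Omega.$$

*Proof.* For each attained $(t,u,\mu)$, definably choose a point that minimizes $\|\omega\|$. Cell decomposition gives $V_1<\dots<V_r$ in $K$ such that each band $V_j<\mu<V_{j+1}$ over a strip either contains no attained value or has these properties:

- the choice is defined and $C^1$ throughout the band;
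- $\|\omega\|$ and the coordinates of $(\theta,z)$ have partial derivatives of constant sign in $u$ and in $\mu$;
- each coordinate of $\theta$ oscillates by at most $\epsilon/(4de^4)$.

Add $\pm1/t$ to the list. Take $j$ with $V_j$ sinking and $V_{j+1}$ rising, and put $V^-=V_j^\sharp$ and $V^+=V_{j+1}^\flat$.

Suppose a point violates both inequalities. Then for some $M>\epsilon\Omega$, the rectangle $[u-1,u+1]\times[\mu-M,\mu+M]$ lies in the band. By monotonicity, on one of its four quadrants the chosen angular speed is at most the speed $\|\omega\|$ of the given point.

The integral of $df$ around this quadrant is zero. By (4),
$$e^{2u-2}M\le e^{2u+2}\|\omega\|\cdot4d\cdot\frac{\epsilon}{4de^4}+e^{2u}o(a_0).$$
Thus $M\le\epsilon\Omega$ for large $t$, a contradiction. ∎

Put $\Gamma=V^+-V^-$. Call a point

- *outward* if $\mu\ge\max\{V^-+2\epsilon\Omega,\ V^+-\epsilon\Omega\}$;
- *inward* if $\mu\le\min\{V^+-2\epsilon\Omega,\ V^-+\epsilon\Omega\}$.

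Lemma B.2 gives
$$\text{not outward}\Rightarrow\mu\le V^-+2\epsilon\Omega,\qquad\text{not inward}\Rightarrow\mu\ge V^+-2\epsilon\Omega. \tag{8}$$

**Lemma B.3.** On some strip, up to a null set of times, the pseudo-flow is either never outward or never inward.

*Proof.* *Outward and inward points have different levels.* Let $S=f(P)$ for a $K$-point over $(t,u)$. Apply (4) in the direction $\partial_u$. Since $\theta$ and $z$ are bounded,
$$|e^{-2u}\partial_uS+\mu|\le\epsilon\Omega/5.$$
For an outward point, averaging its two defining inequalities with weights $2/5$ and $3/5$ gives $-e^{-2u}\partial_uS\ge V^-+\frac35\Gamma$. Symmetrically, an inward point has $-e^{-2u}\partial_uS\le V^-+\frac25\Gamma$.

So the outward levels and the inward levels are disjoint definable subsets of $K$. Both are closed and bounded, by compactness of $\Lambda_t$. Let $S_1<S_2$ be facing endpoints of two adjacent components of different kinds. Then
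$$|\partial_u(S_2-S_1)|\ge e^{2u}\Gamma/5. \tag{9}$$

*A barrier in the strip.* Put $\Delta=\min\{S_2-S_1,e^{2u}\Gamma\}$ and $\Theta=(f-S_1)/\Delta$. A $K$-point with $0<\Theta<1$ is neither outward nor inward. By (8) and Lemma A.6,
$$a_0\le\Gamma\le4\epsilon\Omega,\qquad|\mu-V^-|\le2\epsilon\Omega.$$
For $D=\partial_t+\mu\partial_u$, Lemma A.6 then gives $\|D(\theta,\Theta)\|\le\Gamma+|\mu-V^-|\le6\epsilon\Omega$. The right side of (6) is therefore at most
$$\big(6\epsilon-(1-4\epsilon)^2+16\epsilon^2\big)\Omega^2\le-\Omega^2/2.$$
Since $e^{2u}/\Delta\ge1/\Omega$, we get $\dot\Theta\le6\epsilon\Omega-\Omega/2<0$. By transfer this holds on a strip, which we take common to the finitely many pairs $S_1,S_2$.

*Extending the barrier inward.* By Lemma A.6, choose $h\in\Sigma^-$ with $h\pm1$ in that strip and $\Gamma^\flat(h)$ nonintegrable. Integrate (9) from $h$ over a unit distance, in the direction in which $S_2-S_1$ decreases. This shows that $m=e^{-2h}\Delta(h)$ is nonintegrable.

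On the ball $\|X-c\|\le e^h$, use the frame $\tau=h$ and define
$$\Theta=\big(F-h'/2-e^{-2h}S_1(h)\big)/m.$$
This agrees with the earlier definition on the boundary sphere. At $H$-points with $0<\Theta<1$, (5) gives
$$\dot\Theta\le|D\Theta|+(\|D\xi\|^2+a_0^2)/m.$$
The right side is integrable, because $m$ exceeds every integrable germ. By Lemma A.3, one integrable bound serves for all these points.

*Conclusion.* Clip the glued function $\Theta$ to $[0,1]$. Along the pseudo-flow it is eventually defined and locally absolutely continuous, and its derivative has an integrable upper bound. It therefore converges.

Suppose that, while $u>h$, both outward and inward points occurred at arbitrarily late times. Then one component of each kind would be visited at arbitrarily late times. Some pair $S_1,S_2$ separates these components, and its clipped $\Theta$ would keep taking both values $0$ and $1$. This contradicts convergence. ∎

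### B.4 The contradiction

We first record a consequence of Lemma B.1. Let $|V|\le1/t$. Suppose $\varphi$ solves $\varphi'=V(t,\varphi)$ in a narrow enough strip up to some time, and afterwards follows a fixed germ of $H$ in that strip. On any late interval where $-1\le u-\varphi\le0$, put $\xi=e^{-\varphi}(X-c)$. Then $\|\dot\theta\|\le e\|\dot\xi\|$. Applying Lemma B.1 to the two pieces gives
$$2\epsilon\int\Omega\,dt\le2\epsilon(2eC_0+1)<1. \tag{10}$$

**Case 1: the pseudo-flow is never outward.** Put $V=(V^-)^\sharp$, which sinks. Choose $h^\pm\in\Sigma^\pm$ near the cut, with $V(h^-)\le(h^-)'$. At a late time, start $\varphi$ on $h^+$. Let it solve $\varphi'=V(t,\varphi)$ until it meets $h^-$, and let it follow $h^-$ from then on.

The curve $\varphi$ stays below $h^+$ and satisfies $\varphi'\ge V(t,\varphi)$. Its germ lies in $\Sigma^-$. Indeed, if it never meets $h^-$, it is in $H$ by Lemma A.4, and no solution near the cut lies in $\Sigma^+$.

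Initially $u\le\varphi-1$. Whenever $-1\le u-\varphi\le0$, (8) gives $(u-\varphi)'\le2\epsilon\Omega$. By (10), $u-\varphi$ cannot climb from $-1$ to $0$. So $u\le\varphi$ forever, which contradicts $\varphi\in\Sigma^-$.

**Case 2: the pseudo-flow is never inward.** Put $V=(V^+)^\flat$, which rises. Choose $h^\pm$ near the cut, with $V(h^+)\ge(h^+)'$. Start $\varphi$ on $h^-$ at a late time when $u\ge h^-$; such times exist because $h^-\notin\Sigma^+$. Let $\varphi$ solve the equation until it meets $h^+$, and let it follow $h^+$ from then on.

Now $\varphi'\le V(t,\varphi)$, and the germ of $\varphi$ lies in $\Sigma^+$. By (8) and (10), $u-\varphi$ cannot fall from $0$ to $-1$. So $u>\varphi-1$ forever, which contradicts $\varphi-1\in\Sigma^+$.

Both cases of Lemma B.3 are impossible, and Theorem 3.6 follows. ∎

## C Remaining proofs from Section 3

### C.1 Two semialgebraic estimates

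Being semialgebraic and locally bounded, each $\mathcal G_i(W)$ is bounded by a fixed power of $2+\|W\|$. So is the local Lipschitz constant of $p_i$.

**Lemma C.1.** As $\mathcal L(W)\to0$, we have $\|W\|\,\|v\|/\mathcal L(W)\to\infty$, uniformly over $v\in\mathcal V(W)$.

*Proof.* It suffices to show that $\|W\|\,\|g\|\to\infty$ as $\min_ip_i(W)\to\infty$, uniformly over $g\in\operatorname{conv}\bigcup_i\mathcal G_i(W)$. If not, semialgebraic choice gives a curve $(W(s),g(s))$ with $\|W(s)\|=s$, all $p_i(W(s))\to\infty$, and $s\|g(s)\|$ bounded.

Puiseux expansions give $\|W'(s)\|\to1$ and $s\frac d{ds}p_i(W(s))\to\infty$ for every $i$. By the chain rule, $s\langle g,W'\rangle\to\infty$, a contradiction. ∎

**Lemma C.2.** There are closed semialgebraic sets $\emptyset=Y_{-1}\subset Y_0\subset\dots\subset Y_d=\mathbb R^d$ and an integer $M\ge1$ such that the following hold for small $r>0$ and $\|y\|\le1/r$.

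1. Let $y,y'\in Y_j$ with $\operatorname{dist}(y,Y_{j-1})\ge r$. Let $y'$ and $y''$ be within $r^M$ of $y$, and let $g\in\mathcal G_i(y'')$. Then
$$|p_i(y')-p_i(y)-\langle g,y'-y\rangle|\le r\|y'-y\|.$$
2. For each $i$, let $g_i$ be a convex combination of values of $\mathcal G_i$ at points within $r^M$ of $y$. Then some $y^*$ within $r$ of $y$ has $\operatorname{dist}(g_i,\mathcal G_i(y^*))\le r$ for all $i$.

*Proof.* There is a semialgebraic stratification such that each $p_i$ is $C^1$ on each stratum, and every element of $\mathcal G_i$ projects onto the gradient of $p_i$ along the stratum (Bolte and Pauwels, 2021, Theorem 4). Let $Y_j$ be the union of the strata of dimension at most $j$.

Fix $r$. Part 1 holds with some positive radius in place of $r^M$. Otherwise, take a sequence of counterexamples whose radii tend to zero. Along a subsequence the points converge to a point of $Y_j\setminus Y_{j-1}$, the secant directions to a tangent vector, and $g$ to an element of $\mathcal G_i$ there. This contradicts the projection property.

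Part 2 also holds with some positive radius, by upper semicontinuity, convexity and the Lebesgue number lemma. The supremum of the admissible radii in $(0,1]$ is a positive semialgebraic function of $r$. It therefore exceeds a power of $r$ for small $r$. ∎

### C.2 Proof of Lemma 3.5

**Scales.** Given $r$, define
$$r_{-1}=r,\qquad h_j=r_{j-1}^{M+1},\qquad r_j=rh_j\qquad(0\le j\le d).$$
Then $r_d=r^m$ for a fixed $m\ge3$. Put $\vartheta=1/(2m)$.

Consider an index $k$ with $\lambda=\mathcal L(W_k)\le R_k^{-N_1}$. Take $r=\lambda^\vartheta$, so that $r_d=\sqrt\lambda$ and $r\ge\lambda^{1/4}$. Write $\lesssim$ and $\tilde O$ for bounds up to a fixed power of $R_k\ln(1/\lambda)$. We fix $N_1\ge2$ so large that each of the finitely many such factors below is at most $r^{-1/2}$.

Use the normalized time $s_l=\lambda(t_l-t_k)$. By induction on $l\ge k$, as long as $s_l\le3r$,
$$\|W_{l+1}-W_l\|\lesssim s_{l+1}-s_l,\qquad\|W_l-W_k\|\lesssim r,\qquad q_i(W_l)=q_i(W_k)(1+\tilde O(r)).$$
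Each step has normalized length at most $B\lambda\le r_d$.

**Windows.** A window starting at index $l$ has *type* $j$ if $j$ is the least index with $\operatorname{dist}(W_l,Y_j)\le r_j$. Let $l'$ be the last index with
$$s_{l'}\le s_l+h_j\qquad\text{and}\qquad\operatorname{dist}(W_{l'},Y_j)\le r_j.$$
End the window at the first index whose normalized time is at least $s_{l'}+r_j$.

Starting from $k$, form consecutive windows until the normalized time first exceeds $r$. Their union is a *block*, and its normalized length lies in $[r,2r]$. Let $X(t)$ interpolate the iterates linearly between the ends of windows.

A window of type $j$ has normalized length between $r_d$ and $3h_j$, and both of its ends are within $\tilde O(r_j)$ of $Y_j$. Apply Lemma C.2(1), with parameter $r_{j-1}/2$, to the nearest points of $Y_j$. For every $g_{l,i}$ used in the window, the increments over the window satisfy
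$$|\Delta p_i-\langle g_{l,i},\Delta W\rangle|\lesssim r\,\Delta s+r_j. \tag{11}$$
By the choice of $l'$, two windows of type $j$ start more than $h_j$ apart. A block thus has $O(r/h_j)$ of them, and the errors in (11) sum to $\tilde O(r^2)$ over the block.

**Velocity and energy.** Let $\bar g_i$ be the $\eta_{l,i}$-weighted mean of the $g_{l,i}$ over a window. The window lasts a time $T\ge\lambda^{-1/2}$, so Assumption 2.2 gives $\sum_l\eta_{l,i}=T(1+\tilde O(r))$. Therefore
$$\dot X=\sum_iq_i(W_k)\bar g_i+\tilde O(\lambda r).$$
By Lemma C.2(2), there are $X^*$ and $v^*\in\mathcal V(X^*)$ with
$$\|X-X^*\|\lesssim r,\qquad\|\dot X-v^*\|\lesssim\lambda r,\qquad\|\dot X\|\lesssim\lambda. \tag{12}$$

From here on, $\Delta$ denotes an increment over the whole block. Taylor's formula gives $\Delta\mathcal L=-\sum_iq_i(W_k)\Delta p_i+\tilde O(\lambda r^2)$. Estimate (11) also holds for the means $\bar g_i$. Summing it over the windows yields
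$$\Delta\mathcal L=-Q+\tilde O(\lambda r^2),\qquad\text{where }Q=\int_{\text{block}}\|\dot X\|^2dt.$$

**Descent.** Lemma C.1 and (12) give $\|\dot X\|\ge A\lambda/(2+\|X\|)$, where $A=A(\lambda)\to\infty$ as $\lambda\to0$. Choose $N\ge4N_1$ so large that $A\ge8N_1$ whenever $\lambda\le2^{-N}$. For such $\lambda$ we have $Q\ge4\lambda^2\Delta t/R_k^2$ and $\Delta t\ge r/\lambda$. Hence
$$\Delta\mathcal L=-Q\,(1+\tilde O(r))\le-Q/2, \tag{13}$$
and consequently
$$\Delta\ln\frac1{\mathcal L}\ge\frac A2\,\big|\Delta\ln(2+\|W\|)\big|,\qquad\frac{\Delta t}{R_k^2}\le\Delta\frac1{\mathcal L}\lesssim\Delta t. \tag{14}$$

**Iteration.** Form consecutive blocks, starting at $k_0$. By (1) and (14), at the end of each block
$$(2+\|W\|)^{4N_1}\mathcal L\le1\qquad\text{and}\qquad t\le t_{k_0}+\mathcal L^{-2}.$$
So for $N$ large enough,
$$R\le R_{k_0}+\mathcal L^{-1/(4N_1)}+2\ln(1/\mathcal L)\le\mathcal L^{-1/N_1},$$
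and the next block can be formed.

Since $t\to\infty$, we get $\mathcal L\to0$, and hence $\|W\|\to\infty$. Since then $A\to\infty$, the first part of (14) gives $R=\mathcal L^{-o(1)}$. Summing the second part gives $\mathcal L=t^{-1+o(1)}$. All hidden factors are therefore $t^{o(1)}$. Blocks last a time $t^{1-\vartheta+o(1)}$, so these estimates hold at every iterate.

Put $E(t)=\int_t^\infty\|\dot X\|^2$. Summing (13) over the later blocks gives $|E-\mathcal L(X^*)|\le t^{-1-\vartheta+o(1)}$; within a block, both quantities change by only $\tilde O(\lambda r)$. Together with (12), this shows that $(X,E)$ is a pseudo-flow with exponent $\gamma=\vartheta/11$. Finally, $\|W_l-X(t_l)\|\le t_l^{-\vartheta+o(1)}$. ∎

### C.3 Proof of Proposition 3.2

**Part 1.** Let $\rho_k=\|W_k\|$. For some $a>0$ we eventually have $\min_ip_i(W_k)\ge a\rho_k^L>0$. Euler's identity then gives constants $c,C>0$ with
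$$\rho_{k+1}^2-\rho_k^2\ge2L\sum_i\eta_{k,i}q_ip_i\ge c\,e^{-C\rho_k^L}(t_{k+1}-t_k).$$
So $\rho_k$ increases to infinity, and $\ln t_k=O(\rho_k^L)$. Thus $R_k$ is polynomially bounded in $\rho_k$, while $\mathcal L(W_k)\le ne^{-a\rho_k^L}$. This gives (1).

**Part 2.** Multiplying the weights by a small $\eta$ preserves Assumption 2.2 with the same $B$. On bounded time intervals, the discrepancy in that assumption tends to zero with $\eta$.

Suppose (1) fails for a sequence of runs with $\eta\to0$. Every solution of $\dot W\in\mathcal V(W)$ satisfies $\dot{\mathcal L}=-\|\dot W\|^2$, and hence $\|W(t)-W_0\|\le\sqrt{t\mathcal L(W_0)}$. By the Arzelà–Ascoli theorem, upper semicontinuity and convexity, a subsequence of the interpolated runs converges locally uniformly to such a solution.

We now use the margin argument of Lyu and Li (2020). Put $\alpha=\ell^{-1}(\mathcal L)\le\min_ip_i$ and $\rho=\|W\|$. When $\mathcal L<\ell(0)$, we have $\sum_iq_ip_i\ge|\ell'(\alpha)|\,\alpha>0$ (Ji and Telgarsky, 2020, Lemma C.4). Euler's identity gives $\rho\dot\rho\ge L|\ell'(\alpha)|\alpha$, and so
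$$\dot\alpha=\frac{\|\dot W\|^2}{|\ell'(\alpha)|}\ge\frac{\dot\rho^2}{|\ell'(\alpha)|}\ge\frac{L\alpha\dot\rho}{\rho}.$$
Hence $\alpha/\rho^L$ is positive and nondecreasing.

The argument of part 1 now shows that this solution satisfies $\mathcal L<(B+\rho+\ln(2+t))^{-N}$ at some time. So do the approximating runs, a contradiction. ∎
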